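# Weak Continuity of Value Functions of Delay Optimal Control Problems and Compensated Compactness for Delay Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniqueness theorems for delay Hamilton–Jacobi–Bellman (HJB) equations that are based on weak norms require the value function to be weakly continuous in the history. We ask which problems have this property when the delay is a finite matrix-valued measure. The data are locally Lipschitz and the trajectories are assumed bounded a priori. Weak continuity for all horizons and terminal costs forces the Hamiltonian to satisfy one linear differential equation in the delayed variables for each high-frequency resonance of the measure. The converse holds for every measure if the Hamiltonian has subcubic growth in these variables. It holds with no growth restriction if the total variation is a sum of atomic, Rajchman and $L^p$-improving measures. Discrete delays must enter affinely, but products of noncompact singular delays can occur. For mutually singular Cantor delays with Pisot bases and algebraic length ratios, we determine all such products by means of the subspace theorem.

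**Key Words:** Differential equations with delays; Optimal control; Hamilton–Jacobi–Bellman equations; Weak continuity; Compensated compactness; Cantor measures

**AMS Subject Classification:** 34K35; 49L20; 49J45; 42A38; 11J87.

## 1 Introduction

The systems studied here have a memory described by a measure:

$$
\begin{cases}\dot X(s)=F(s,X(s),\langle\mu,X_s\rangle,u(s)),& s\in[t,T],\\ X_t=x\in\mathcal D,\end{cases}\tag{1.1}
$$

where

$$
X_s(\theta)=X(s+\theta),\qquad \langle\mu,x\rangle=\int_{[-\tau,0]}\mu(d\theta)\,x(\theta)\in\mathbb R^m .
$$

Histories belong to the space $\mathcal D$ of bounded right-continuous maps $[-\tau,0]\to\mathbb R^d$. The finite Borel measure $\mu$ takes values in the real $m\times d$ matrices. Controls are measurable maps into a metric space $U$. For a horizon $S\le T$ and a continuous terminal cost $\phi$, the value function is

$$
V^{S,\phi}(t,x)=\inf_{u}\Big[\int_t^S q(s,X(s),\langle\mu,X_s\rangle,u(s))\,ds+\phi(X(S))\Big].\tag{1.2}
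$$

With $y$ for the present state and $z$ for the delayed variables, the Hamiltonian of the associated HJB equation is

$$
H(t,y,z,p)=\inf_{u\in U}\big[(p,F(t,y,z,u))+q(t,y,z,u)\big].\tag{1.3}
$$

Zhou [20] treats right-hand sides of the form

$$
F(s,X(s),(a,X_s)_{L^2},u(s))+b(s)X(s-\tau),\qquad a\in W^{1,2},\quad a(-\tau)=0 .\tag{1.4}
$$

There the value function is Lipschitz, on bounded sets of histories, for the norm

$$
|x(0)|+\sup_{-\tau\le l\le0}\Big|\int_l^0x(\theta)\,d\theta\Big|,\tag{1.5}
$$

and the comparison theorem is stated for functions with such an estimate. That paper names its dependence on the form (1.4) as a limitation. On bounded sets, (1.5) describes weak convergence of the past together with convergence of the present state. This leads to our question: *for which pairs $(\mu,H)$ are the value functions weakly continuous?*

The form (1.4) suggests that delays which act compactly may enter nonlinearly, and that all others must enter affinely. We prove this for data of linear growth, and also when the rows of $\mu$ are densities or purely atomic measures. In general it is false. Let $Z_1,Z_2,Z_3$ be averages of a scalar past against middle-third Cantor measures on disjoint closed intervals in $[-\tau,0)$, and consider

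$$
\dot X=Z_1Z_2Z_3+u,\qquad |u|\le1,\qquad q=0 .\tag{1.6}
$$

None of the three delays acts compactly. Yet all value functions are weakly continuous if the reciprocal lengths of the intervals are $1,\sqrt2,\sqrt3$. If the reciprocal lengths are $1,\sqrt2,1+\sqrt2$, some value function is not.

The explanation is a resonance condition (R) on $H$. Under Hypothesis 2.1 we prove the following.

- For every $\mu$, weak continuity of all value functions implies (R). The converse holds if $H=o(|z|^3)$, or if $m\le2$, or if $|\mu|$ is a sum of atomic, Rajchman and $L^p$-improving measures (Theorem 4.3).
- Whenever all value functions are weakly continuous, the noncompact delays contribute to $H$ only an uncontrolled drift and running cost, as in (1.4) (Theorem 4.7).
- Condition (R) can be solved explicitly for any finite family of Rajchman delays, discrete delays, and mutually singular Cantor delays with Pisot bases and algebraic length ratios (Theorem 5.2).

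The earlier results known to us give sufficient conditions. The kernel assumption in (1.4) is also used by Federico, Goldys and Gozzi [6] and, for stochastic systems, by de Feo, Federico and Święch [4]. The $B$-continuity in [4] implies the weak continuity considered here, so our necessary condition limits the reach of that solution class as well. Uniqueness theories in stronger topologies, such as those of Plaksin [15] and Gomoyunov [7], allow nonlinear discrete delays and do not address weak continuity. We have not found a characterization, or examples like (1.6), in the literature.

Condition (R) is modelled on the plane-wave conditions of Tartar [19] and Murat [13]; see Guerra and Raiţă [9] for the present state of the constant-rank theory. That theory concerns homogeneous polynomial symbols. The main difficulty here is that the Fourier transform of a measure has no such structure at infinity. We replace it by weak limits of characters, as in Šreider's theory [8], and by Hare's observation [10] that the large spectrum of an $L^p$-improving measure is a $\Lambda(p)$ set. The passage to value functions uses the extremal shift of Krasovskii and Subbotin [12]. It is close in spirit to the stability of finite-dimensional viscosity solutions under weak convergence in time (Ishii [11], Barles [1]). On the arithmetic side, Senge and Straus [17] showed that the product of the Fourier transforms of two standard Cantor measures with multiplicatively independent Pisot bases tends to zero. Section 5 treats any number of factors and algebraic rescalings.

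One case remains undecided. We do not prove that (R) is sufficient for terms of degree three or more when $\mu$ lies outside the class above.

Section 2 fixes the hypotheses. Section 3 reduces the question to a property of the Hamiltonian. Section 4 proves the resonance theorem, and Section 5 the classification.

## 2 Preliminary work

The letter $C$ denotes constants, and $\omega$ denotes functions with $\omega(0+)=0$. For Borel functions on an interval, $w_n\rightharpoonup w$ means that they are uniformly bounded and that $\int_I(w_n-w)\to0$ on every bounded subinterval $I$. One may then test against any integrable function. By subdivision, a bounded sequence converges in this sense as soon as

$$
\limsup_n\Big|\int_I(w_n-w)\Big|\le |I|\,\omega(|I|)\quad\text{for all sufficiently short intervals } I. \tag{2.1}
$$

Write $\sigma=|\mu|$ and $\mu=M\sigma$, where $M$ is a Borel matrix function with $|M|\le1$. Put

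$$
\mathcal Mw(s)=\int\mu(d\theta)\,w(s+\theta),\qquad \hat\mu(\xi)=\int e^{i\xi\theta}\mu(d\theta).
$$

By Fubini's theorem, $w_n\rightharpoonup w$ on $\mathbb R$ implies $\mathcal Mw_n\rightharpoonup\mathcal Mw$. For a scalar measure $\nu$ we write $\nu\star w(s)=\int w(s+\theta)\,\nu(d\theta)$. If $\mathcal F$ is the unitary Fourier transform, then $\mathcal F(\nu\star w)=\hat\nu\,\mathcal Fw$.

**Hypothesis 2.1.**

(i) $\mu(\{0\})=0$, and the rows $\mu_1,\dots,\mu_m$ are linearly independent.

(ii) The map $f=(F,q)$ is Borel. On every bounded set of $(t,y,z)$ it is bounded, Lipschitz in $(y,z)$ and uniformly continuous in $(t,y,z)$, all uniformly in $u$.

(iii) For every $R$, the solutions of (1.1) with $\sup|x|\le R$ exist on $[t,T]$ and are bounded uniformly in $t,x,u$.

Part (i) is a normalization and is in force throughout: an atom at $0$ can be absorbed into $y$, and dependent rows can be deleted. Part (ii) gives local existence and uniqueness by the contraction principle. Part (iii) holds if $|F|\le C(1+|y|+|z|)$. By the method of steps, it also holds if $0\notin\operatorname{supp}\mu$ and $|F|\le L(z)(1+|y|)$ with $L$ locally bounded.

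By (ii), $H$ is continuous. Moreover, along a bounded Borel curve $(s,y(s),z(s))$, the infimum over $u$ of a fixed linear function of $f$ is attained within any $\varepsilon>0$ by a control with finitely many values. To see this, cover the range of the curve by finitely many small Borel sets and choose one control value for each.

**Definition 2.2.** A function $W$ on $\mathcal D$ is *weakly continuous* if $W(x_n)\to W(x)$ whenever $x_n\rightharpoonup x$ and $x_n(0)\to x(0)$. Equivalently, it is continuous for the norm (1.5) on uniformly bounded sets. The control problem is *weakly stable* if $V^{S,\phi}(t,\cdot)$ is weakly continuous for all $0\le t<S\le T$ and all continuous $\phi$.

**Definition 2.3.** A continuous $G:\mathbb R^m\to\mathbb R$ is *$\mu$-null* if $G(\mathcal Mw_n)\rightharpoonup G(\mathcal Mw)$ whenever $w_n,w:\mathbb R\to\mathbb R^d$ are right-continuous and $w_n\rightharpoonup w$.

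The $\mu$-null functions form a linear space that is closed under locally uniform limits.

A finite scalar measure $\nu$ on $[-\tau,0]$ is *Rajchman* if $\hat\nu(\xi)\to0$ as $|\xi|\to\infty$. This includes every integrable density. A positive measure is *improving* if $\nu\star$ is bounded from $L^2(\mathbb R)$ to $L^{p_0}(\mathbb R)$ for some finite $p_0>2$. We call $\mu$ *tame* if $\sigma$ is a sum of three positive measures that are purely atomic, Rajchman and improving, respectively.

**Lemma 2.4.** *(i) If $\nu$ is Rajchman and $v_n\rightharpoonup0$, then $\nu\star v_n\to0$ in $L^2_{\rm loc}$.*

*(ii) The total variation of a Rajchman measure is Rajchman. Each of the three classes of positive measures above is closed under sums and under passage to smaller positive measures.*

**Proof.** For (i), we may suppose that all $v_n$ vanish outside one bounded interval. Then $\mathcal Fv_n\to0$ pointwise and boundedly, and $\|\mathcal Fv_n\|_2\le C$. Hence $\hat\nu\,\mathcal Fv_n\to0$ in $L^2$.

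If $\nu$ is Rajchman and $\rho$ is a bounded Borel function, then $\rho\nu$ is Rajchman, because $\rho$ is a limit of trigonometric polynomials in $L^1(|\nu|)$. This gives the assertions in (ii) about Rajchman measures. The others follow from positivity and interpolation. $\square$

## 3 A reduction principle for optimal control problems

We first show that weak stability depends only on the Hamiltonian, with all variables except $z$ frozen.

**Theorem 3.1.** *Under Hypothesis 2.1, the following are equivalent.*

*(a) The problem is weakly stable.*

*(b) $V^{S,\phi}(t,\cdot)$ is weakly continuous for all $0\le t<S\le T$ and all linear $\phi$.*

*(c) $H(t,y,\cdot,p)$ is $\mu$-null for every $(t,y,p)$.*

**Proof.** Clearly (a) implies (b).

*Step 1. (b) implies (c).* Fix $t<T$, $y$, $p$ and $R$. Put $G=H(t,y,\cdot,p)$ and $\phi=(p,\cdot)$. Given $s_0\in\mathbb R$ and a right-continuous $w$ with $|w|\le R$, define $x\in\mathcal D$ by $x(\theta)=w(s_0+\theta)$ for $\theta<0$ and $x(0)=y$. For small $h$, every control and $0\le s\le h$,

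$$
|X(t+s)-y|\le Ch,\qquad |\langle\mu,X_{t+s}\rangle-\mathcal Mw(s_0+s)|\le C\sigma([-h,0]).
$$

Both bounds tend to zero with $h$. The cost with horizon $t+h$ therefore differs by at most $h\omega(h)$ from

$$
(p,y)+\int_0^h\big[(p,F)+q\big]\big(t,y,\mathcal Mw(s_0+s),u(t+s)\big)\,ds .
$$

Taking the infimum over controls gives

$$
\Big|V^{t+h,\phi}(t,x)-(p,y)-\int_{s_0}^{s_0+h}G(\mathcal Mw)\Big|\le h\omega(h),\tag{3.1}
$$

with $\omega$ independent of $w$ and $s_0$. If $w_n\rightharpoonup w$, the corresponding histories converge as in Definition 2.2. Thus (b), (3.1) and (2.1) show that $G$ is $\mu$-null. The case $t=T$ follows by continuity.

*Step 2. Weak limits of the Hamiltonian.* Assume (c) from now on. For $P=(p,p_0)\in\mathbb R^d\times[0,\infty)$ put

$$
\tilde H(s,y,z,P)=\inf_u\,(P,f(s,y,z,u)).
$$

This equals $p_0H(s,y,z,p/p_0)$ when $p_0>0$. By continuity it is $\mu$-null in $z$ for $p_0=0$ too.

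Let $X_n\rightharpoonup X$ on $[t-\tau,S]$, all these functions being right-continuous. Suppose that $X_n\to X$ and $P_n\to P$ uniformly on $[t,S]$, with continuous limits. Then

$$
\tilde H(s,X_n,\mathcal MX_n,P_n)\rightharpoonup\tilde H(s,X,\mathcal MX,P)\quad\text{on }(t,S).\tag{3.2}
$$

Indeed, extend $X_n$ and $X$ by zero outside $[t-\tau,S)$. On a short interval, freeze $(s,X(s),P(s))$ and apply Definition 2.3. Uniform continuity controls the error, and (2.1) gives (3.2).

*Step 3. Limits of almost optimal trajectories.* Let $x_n$ and $x_n'$ both converge to $x$ as in Definition 2.2. To prove (a), it suffices to show that

$$
\limsup_n\big[V^{S,\phi}(t,x_n')-V^{S,\phi}(t,x_n)\big]\le0,\tag{3.3}
$$

since either sequence may be taken constant. Pass to a subsequence realizing the upper limit.

Choose $1/n$-optimal controls for $x_n$. Let $Y_n=(X_n,Q_n)$ consist of the trajectory and its accumulated running cost. These functions are uniformly Lipschitz on $[t,S]$, so we may assume that $Y_n\to Y=(X,Q)$ uniformly and $\dot Y_n\rightharpoonup\dot Y$. Extend $X$ by $X_t=x$. The definition of $\tilde H$ and (3.2) give

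$$
(P,\dot Y)\ge\tilde H(s,X,\mathcal MX,P)\quad\text{a.e.}\tag{3.4}
$$

for every continuous $P:[t,S]\to\mathbb R^d\times[0,\infty)$.

*Step 4. Tracking the limit.* We construct controlled pairs $Y_n'=(X_n',Q_n')$ starting from $x_n'$. Write

$$
P_n=\big(X_n'-X,\ (Q_n'-Q)^+\big).
$$

Divide $[t,S]$ into $n$ equal intervals with endpoints $t_k$. Once $Y_n'$ is known up to $t_k$, choose the control on $[t_k,t_{k+1})$ so that it attains, within $1/n$, the infimum defining

$$
\tilde H\big(s,X_n'(t_k),\mathcal M[X_n'(\cdot\wedge t_k)](s),P_n(t_k)\big).
$$

Since $X_n'$ and $P_n$ are uniformly Lipschitz on $[t,S]$,

$$
(P_n,\dot Y_n')\le\tilde H(s,X_n',\mathcal MX_n',P_n)+C/n\quad\text{a.e.}
$$

Along a subsequence, $Y_n'\to Y'=(X',Q')$ and $P_n\to P=(X'-X,(Q'-Q)^+)$ uniformly. Extend $X'$ by $X'_t=x$. By (3.2), $(P,\dot Y')\le\tilde H(s,X',\mathcal MX',P)$ a.e. Subtract (3.4). As $X$ and $X'$ have the same history,

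$$
\frac12\frac d{ds}|P(s)|^2=(P,\dot Y'-\dot Y)\le C|P(s)|\sup_{[t,s]}|X'-X|\le C\sup_{[t,s]}|P|^2 .
$$

Since $P(t)=0$, Gronwall's inequality gives $P=0$. Hence $X'=X$ and $Q'\le Q$, which proves (3.3). $\square$

**Remark 3.2.** (i) For time-independent data, the single horizon $S=T$ suffices in (a) and (b).

(ii) The individual maps $F(t,y,\cdot,u)$ need not be $\mu$-null. For example, $F=\sin(z+u)$, $q=0$, $U=\mathbb R$ and $\mu=\delta_{-\tau}$ give $H=-|p|$. This is why Step 4 changes the control.

## 4 Weak continuity of value functions: Resonance theorem

We now describe the $\mu$-null functions in terms of $\hat\mu$. For $\lambda\in\mathbb C^m$, write $\partial_\lambda=\sum_k\lambda^k\,\partial/\partial z_k$.

**Definition 4.1.** Let $r\ge2$. Real sequences $(\xi_{1,n}),\dots,(\xi_{r,n})$ form a *balanced tuple* if $|\xi_{j,n}|\to\infty$ for each $j$ and $\sum_j\xi_{j,n}$ is bounded. A *resonance of order $r$* is a tuple $(\lambda_1,\dots,\lambda_r)$ with

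$$
\lambda_j=\lim_n\hat\mu(\xi_{j,n})\,\alpha_j
$$

for some balanced tuple and some $\alpha_j\in\mathbb C^d$. A continuous $G$ *satisfies (R)* if

$$
\partial_{\lambda_1}\cdots\partial_{\lambda_r}G=0\tag{4.1}
$$

in the sense of distributions, for every resonance of every order.

Let $E_0=\{e\in\mathbb R^m: e^{\mathsf T}\hat\mu(\xi)\to0\text{ as }|\xi|\to\infty\}$, and let $\Pi$ be the orthogonal projection onto $E_0$. The space $E=E_0^\perp$ carries the noncompact delays.

**Theorem 4.2.** *Let $G:\mathbb R^m\to\mathbb R$ be continuous.*

*(i) If $G$ is $\mu$-null, then it satisfies (R).*

*(ii) There is a basis $e_1,\dots,e_k$ of $E$, depending only on $\mu$, such that every $G$ satisfying (R) is affine along each $e_i$. In particular, $G$ is a polynomial of degree at most $\dim E$ on each translate of $E$.*

*(iii) Suppose that $G$ satisfies (R). If these polynomials have degree at most two, or if $\mu$ is tame, then $G$ is $\mu$-null.*

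This yields our main result on value functions.

**Theorem 4.3.** *Assume Hypothesis 2.1. If the problem is weakly stable, then $H(t,y,\cdot,p)$ satisfies (R) for every $(t,y,p)$. The converse holds in each of the following cases:*

*(a) $H(t,y,z,p)=o(|z|^3)$ as $|z|\to\infty$, for every $(t,y,p)$;*

*(b) $\dim E\le2$;*

*(c) $\mu$ is tame.*

**Proof.** In cases (a) and (b), the polynomials in Theorem 4.2(ii) have degree at most two. Now combine Theorems 3.1 and 4.2. $\square$

Three lemmas prepare the proof of Theorem 4.2.

**Lemma 4.4.** *Every $\mu$-null function satisfies (R).*

**Proof.** If $G$ is $\mu$-null, so is $G(c\,\cdot)$ for real $c$. We claim the same for $G(z_0+\cdot)$. The rows of $\mu$ are independent, so there is a bounded, uniformly continuous $v$ with $\mathcal Mv(0)=z_0$. Let $w_n\rightharpoonup w$. On $[s_0,s_0+h]$, the functions

$$
G(z_0+\mathcal Mw_n)\quad\text{and}\quad G\big(\mathcal M(w_n+v(\cdot-s_0))\big)
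$$

differ by at most $\omega(h)$, uniformly in $n$ and $s_0$. The same holds with $w$ in place of $w_n$. The claim follows from (2.1).

Mollifications of $G$ are therefore $\mu$-null, and we may assume that $G$ is smooth. Put $A=D^rG(z_0)$. The function

$$
z\mapsto A[z,\dots,z]=\frac{d^r}{dc^r}G(z_0+cz)\Big|_{c=0}
$$

is a locally uniform limit of difference quotients in $c$, so it is $\mu$-null. By polarization,

$$
A[\mathcal Mw_{1,n},\dots,\mathcal Mw_{r,n}]\rightharpoonup0
$$

whenever the $w_{j,n}$ are continuous and $w_{j,n}\rightharpoonup0$. By multilinearity they may be complex-valued.

Take $w_{j,n}(s)=e^{i\xi_{j,n}s}\alpha_j$, along a subsequence on which $\sum_j\xi_{j,n}\to\kappa$. The left side converges locally uniformly to $e^{i\kappa s}A[\lambda_1,\dots,\lambda_r]$. Hence (4.1) holds at $z_0$. $\square$

Let $|\xi_n|\to\infty$. After passing to a subsequence, $e^{i\xi_n\theta}$ converges weakly-$*$ in $L^\infty(\sigma)$ to a function $\chi$, which we call the *limit character*. Then

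$$
\lim_n\hat\mu(\xi_n+\eta)\,\alpha=\int e^{i\eta\theta}\chi(\theta)M(\theta)\alpha\,\sigma(d\theta),\qquad \eta\in\mathbb R,\ \alpha\in\mathbb C^d.\tag{4.2}
$$

Define the real subspace

$$
W(\chi)=\{e\in\mathbb R^m:\ e^{\mathsf T}M=0\ \ \sigma\text{-a.e. on }\{\chi\ne0\}\}^\perp .
$$

**Lemma 4.5.** *(i) $G$ satisfies (R) if and only if (4.1) holds for all $\lambda_j\in W(\chi_j)$, whenever $\chi_1,\dots,\chi_r$ are the limit characters of a balanced tuple.*

*(ii) The spaces $W(\chi)$ span $E$, and the members of every resonance lie in $E+iE$.*

**Proof.** By uniqueness of Fourier transforms, a row vector $e^{\mathsf T}$ with $e\in\mathbb C^m$ annihilates all the vectors (4.2) exactly when $\chi\,e^{\mathsf T}M=0$ a.e. Since $M$ is real, this means that $\operatorname{Re}e$ and $\operatorname{Im}e$ are orthogonal to $W(\chi)$. So the vectors (4.2) span $W(\chi)+iW(\chi)$ over $\mathbb C$. Adding constants $\eta_j$ to a balanced tuple keeps it balanced, and (i) follows by multilinearity.

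A real vector $e$ annihilates the vectors (4.2) for all such sequences exactly when $e\in E_0$. This proves (ii). $\square$

The next lemma is the source of the compensation.

**Lemma 4.6.** *Let $\sigma_1,\dots,\sigma_r$, $r\ge2$, be finite positive measures on $[-\tau,0]$ such that*

$$
\hat\sigma_1(\xi_{1,n})\cdots\hat\sigma_r(\xi_{r,n})\to0\quad\text{for every balanced tuple.}\tag{4.3}
$$

*Suppose that $r=2$, or that each $\sigma_j$ is purely atomic, Rajchman or improving. If $v_{j,n}\rightharpoonup0$ are scalar functions, then $\prod_j(\sigma_j\star v_{j,n})\rightharpoonup0$.*

**Proof.** *Step 1. Rajchman and atomic factors.* If some $\sigma_j$ is Rajchman, use Lemma 2.4(i). Suppose that none is. We claim that then none is purely atomic.

Indeed, let $\sigma_r$ be purely atomic. The function $\hat\sigma_r$ is almost periodic and $\hat\sigma_r(0)>0$, so the set $\{|\hat\sigma_r|\ge\hat\sigma_r(0)/2\}$ has bounded gaps. For $j<r$, choose $\xi_{j,n}\to+\infty$ with $|\hat\sigma_j(\xi_{j,n})|$ bounded below. Choose $\xi_{r,n}$ in the above set at bounded distance from $-\sum_{j<r}\xi_{j,n}$. This contradicts (4.3).

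Thus we may assume that $r=2$ or that all the measures are improving.

*Step 2. Spectral truncation.* The assertion is local, so let all $v_{j,n}$ vanish outside one bounded interval. Then $g_{j,n}=\sigma_j\star v_{j,n}$ is bounded in $L^2\cap L^\infty$. Choose $R_n\to\infty$ so slowly that

$$
\|\mathcal Fv_{j,n}\|_{L^2(-R_n,R_n)}\to0\quad\text{for each } j.\tag{4.4}
$$

Let $\Omega_{j,n}(\varepsilon)=\{\xi:|\xi|\ge R_n,\ |\hat\sigma_j(\xi)|\ge\varepsilon\}$, and define $g^\varepsilon_{j,n}$ by restricting $\mathcal Fg_{j,n}$ to this set. Plancherel's theorem gives

$$
\limsup_n\|g_{j,n}-g_{j,n}^\varepsilon\|_2\le C\varepsilon.\tag{4.5}
$$

We claim that, for fixed positive $\varepsilon_1,\dots,\varepsilon_j$ and $j<r$,

$$
\sup_n\|g_{1,n}^{\varepsilon_1}\cdots g_{j,n}^{\varepsilon_j}\|_2<\infty.\tag{4.6}
$$

This is clear for $r=2$. Otherwise each operator $\sigma_i\star$ maps $L^2$ to some $L^{p_0}$ with $p_0>2$. Interpolation with $L^\infty$ shows that it maps $L^a$ to $L^{ap_0/2}$ for $a\ge2$. Its $N$-th power therefore maps $L^2$ to $L^{2(p_0/2)^N}$. Dividing by $\hat\sigma_i^N$ on $\Omega_{i,n}(\varepsilon)$ shows that $g_{i,n}^\varepsilon$ is the image under this power of a function with $L^2$ norm at most $C\varepsilon^{-N}$. So $g_{i,n}^\varepsilon$ is bounded in every $L^p$ with $2\le p<\infty$, and Hölder's inequality gives (4.6).

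*Step 3. Conclusion.* It suffices to test against a Schwartz function $\psi$ with $\mathcal F\psi$ supported in some $[-\kappa,\kappa]$. Fix $\delta>0$. In $\int\psi\,g_{1,n}\cdots g_{r,n}$, replace $g_{j,n}$ by $g_{j,n}^{\varepsilon_j}$ successively for $j=1,\dots,r-1$. At the $j$-th replacement, the product of the other factors is bounded in $L^2$ independently of $\varepsilon_j$, by (4.6). By (4.5), we can choose $\varepsilon_j$ so that the error is at most $\delta$ for large $n$.

The function $h_n=\psi\prod_{j<r}g_{j,n}^{\varepsilon_j}$ is bounded in $L^2$. Its Fourier transform is supported in the closure $\Sigma_n$ of $[-\kappa,\kappa]+\sum_{j<r}\Omega_{j,n}(\varepsilon_j)$. We have

$$
\int h_ng_{r,n}=\int\mathcal Fh_n(-\xi)\,\hat\sigma_r(\xi)\,\mathcal Fv_{r,n}(\xi)\,d\xi .
$$

The part with $|\xi|<R_n$ tends to zero by (4.4). So does the rest, because

$$
\sup\{|\hat\sigma_r(\xi)|:\ |\xi|\ge R_n,\ -\xi\in\Sigma_n\}\to0 .
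$$

Indeed, a subsequence violating this would give a balanced tuple violating (4.3). The original integral therefore has upper limit at most $r\delta$ in modulus, and $\delta$ was arbitrary. $\square$

**Proof of Theorem 4.2.** Part (i) is Lemma 4.4.

For (ii), note that the balanced pair $(\xi_n,-\xi_n)$ has limit characters $\chi$ and $\bar\chi$, and that $W(\bar\chi)=W(\chi)$. By Lemma 4.5, $\partial_e^2G=0$ for every $e\in W(\chi)$, and such vectors contain a basis of $E$.

We prove (iii) in two steps.

*Step 1. Reduction to a constant form.* Let $w_n\rightharpoonup w$ and $v_n=w_n-w$. The entries of $\Pi\mu$ are Rajchman, so $\Pi\mathcal Mv_n\to0$ in $L^2_{\rm loc}$. Hence

$$
G(\mathcal Mw_n)-G\big(\mathcal Mw+(1-\Pi)\mathcal Mv_n\big)\to0\quad\text{in }L^1_{\rm loc}.
$$

By (ii),

$$
G(z+(1-\Pi)\zeta)=G(z)+\sum_{r=1}^kA_r(z)[\zeta,\dots,\zeta],
$$

where the symmetric $r$-linear forms $A_r(z)$ depend continuously on $z$. With $z=\mathcal Mw$ and $\zeta=\mathcal Mv_n$, the term $r=1$ tends weakly to zero.

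For $r\ge2$, condition (R) and Lemma 4.5(ii) show that $A_r(z)$ vanishes on all resonances of order $r$. The forms with this property make up a finite-dimensional space. Expand $A_r(\mathcal Mw(s))$ in a basis of that space and absorb the bounded coefficients into the test function. It remains to prove

$$
A[\mathcal Mv_n,\dots,\mathcal Mv_n]\rightharpoonup0\tag{4.7}
$$

for a fixed $r$-linear form $A$ that vanishes on resonances, when $r=2$ or $\mu$ is tame.

*Step 2. Reduction to scalar measures.* For $\theta=(\theta_1,\dots,\theta_r)$, let $K(\theta)=A[M(\theta_1)\,\cdot,\dots,M(\theta_r)\,\cdot]$. The left side of (4.7) equals

$$
\int K(\theta)\big[v_n(s+\theta_1),\dots,v_n(s+\theta_r)\big]\,\sigma^{\otimes r}(d\theta).\tag{4.8}
$$

Let $\chi_1,\dots,\chi_r$ be the limit characters of any balanced tuple. Apply $A$ to the vectors (4.2) with independent shifts $\eta_j$. The result is zero, so uniqueness of Fourier transforms on $\mathbb R^r$ gives

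$$
\chi_1(\theta_1)\cdots\chi_r(\theta_r)K(\theta)=0\quad\sigma^{\otimes r}\text{-a.e.}\tag{4.9}
$$

Partition $[-\tau,0]$ into finitely many Borel sets on each of which $M$ oscillates by at most $\varepsilon$. Then $K$ oscillates by at most $C\varepsilon$ on each product $B_1\times\dots\times B_r$ of these sets. If $K$ has a zero in such a rectangle, replace $K$ there by $0$. Otherwise replace it by one of its values. This changes (4.8) by at most $C\varepsilon$, uniformly in $n$ and $s$.

What remains is a finite linear combination of products $\prod_j(\sigma_j\star v_{j,n})$. Here $v_{j,n}$ is a coordinate of $v_n$, $\sigma_j=\sigma|_{B_j}$, and $K$ has no zero in $B_1\times\dots\times B_r$. In the tame case, split each $\sigma_j$ into its three parts and expand again. In both cases $0\le\sigma_j\le\sigma|_{B_j}$, so (4.9) gives

$$
\prod_j\hat\sigma_j(\xi_{j,n})\to\int\prod_j\chi_j(\theta_j)\,d\sigma_1\cdots d\sigma_r=0 .
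$$

Every subsequence of a balanced tuple has a further subsequence with limit characters, so (4.3) holds. By Lemma 4.6, each product tends weakly to zero. Letting $\varepsilon\to0$ proves (4.7). $\square$

Concavity of $H$ in $p$ now shows that the uncontrolled position of the last term in (1.4) is forced.

**Theorem 4.7.** *Assume Hypothesis 2.1.*

*(i) If the problem is weakly stable, then*

$$
H(t,y,z,p)=H(t,y,\Pi z,p)+(p,N(t,y,z))+N_0(t,y,z),\tag{4.10}
$$

*where $N_0$ and the components of $N$ are $\mu$-null in $z$.*

*(ii) Suppose that $|f|\le C(1+|y|+|z|)$. Then the problem is weakly stable if and only if (4.10) holds with*

$$
N=b(t,y,\Pi z)(z-\Pi z),\qquad N_0=(c(t,y,\Pi z),z-\Pi z)
$$

*for a matrix function $b$ and a vector function $c$.*

**Proof.** Fix $(t,y)$ and omit it from the notation. By Theorems 3.1 and 4.2, weak stability gives

$$
H(z+\rho e_i,p)=H(z,p)+\rho D_i(z,p),\qquad\rho\in\mathbb R .
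$$

The left side is concave in $p$. Divide by $|\rho|$ and let $\rho\to\pm\infty$. Both $D_i(z,\cdot)$ and its negative are then concave, so $D_i(z,\cdot)$ is affine. Moving from $\Pi z$ to $z$ along $e_1,\dots,e_k$ gives (4.10). The function $H(\Pi z,p)$ is $\mu$-null by Lemma 2.4(i), and hence so are $N_0$ and the components of $N$.

For (ii), a polynomial of linear growth is affine, which gives necessity. Conversely, a continuous function that is affine on each translate of $E$ satisfies (R) by Lemma 4.5(ii), and Theorem 4.3(a) applies. $\square$

## 5 Weak continuity of value functions: Classification theorem

The *Cantor measure* with base $\beta>2$ and scale $\ell>0$ is a translate $\nu$ of the law of $\ell\sum_{k\ge0}\pm\beta^{-k}$, with independent fair signs. It satisfies

$$
|\hat\nu(\xi)|=\Gamma_\beta(\ell\xi/\pi),\qquad \Gamma_\beta(\zeta)=\prod_{k\ge0}|\cos(\pi\zeta\beta^{-k})| .
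$$

We use two known facts. First, $\nu$ is Rajchman unless $\beta$ is a Pisot number, that is, an algebraic integer greater than one whose other conjugates lie in the open unit disc (Salem [16]). The integers $3,4,\dots$ are Pisot numbers.

Second, for every $\beta>2$, convolution with the Cantor measure of base $\beta$ on $[0,1]$ maps $L^2(\mathbb R/\mathbb Z)$ boundedly into some $L^{p_0}(\mathbb R/\mathbb Z)$ with $p_0>2$ (Christ [3]). Splitting a function on $\mathbb R$ into pieces on unit intervals, and rescaling, shows that every $\nu$ as above is improving.

**Hypothesis 5.1.** The row indices are partitioned into sets $J_0,J_1,J_2$, any of which may be empty.

(i) The rows in $J_0$ have Rajchman entries, and the rows in $J_1$ are purely atomic.

(ii) For $j\in J_2$, the row $\mu_j$ is a nonzero constant row vector times a Cantor measure $\nu_j$ with Pisot base $\beta_j>2$ and scale $\ell_j$. The $\nu_j$ are mutually singular.

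(iii) All ratios $\ell_i/\ell_j$ are algebraic.

Cantor delays with non-Pisot base belong to $J_0$. For a Pisot number $\beta>2$ put

$$
\mathcal V(\beta)=\Big\{a\in\mathbb Q(\beta)\setminus\{0\}:\ \prod_{k\in\mathbb Z}|\cos(\pi a\beta^k)|>0\Big\}.
$$

This set is invariant under multiplication by $\beta$. It contains $1$: the distance from $\beta^k$ to $\mathbb Z$ decays exponentially in $|k|$, and $\beta^k$ is never in $\frac12+\mathbb Z$.

Call a nonempty $I\subset J_2$ *tied* if the $\beta_j$, $j\in I$, have a common power with positive integer exponents, and

$$
\sum_{j\in I}a_j/\ell_j=0\quad\text{for some }a_j\in\mathcal V(\beta_j).
$$

Call $I\subset J_2$ *free* if it has no tied subset. The empty set and all singletons are free. Write $z'=(z_j)_{j\in J_0}$.

**Theorem 5.2.** *Assume Hypotheses 2.1 and 5.1.*

*(i) The problem is weakly stable if and only if*

$$
H(t,y,z,p)=\sum_{j\in J_1}h_j(t,y,z',p)\,z_j+\sum_{I\subset J_2\ \mathrm{free}}h_I(t,y,z',p)\prod_{j\in I}z_j\tag{5.1}
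$$

*with continuous coefficients. In that case every coefficient except $h_\emptyset$ is affine in $p$.*

*(ii) Suppose that every $\beta_j$ has odd norm, as odd integers and Pisot units do. Divide $I\subset J_2$ into classes of indices whose bases have a common power. Then $I$ is free if and only if, within each class, the numbers $1/\ell_j$ are linearly independent over the field $\mathbb Q(\beta_j)$, which is the same throughout the class.*

The proof rests on two arithmetic lemmas. The first is essentially contained in the work of Sidorov and Solomyak [18]; we give a short proof.

**Lemma 5.3.** *Let $\beta>2$ be a Pisot number, and let $|\zeta_n|\to\infty$ with $\Gamma_\beta(\zeta_n)\ge\varepsilon>0$. Along a subsequence,*

$$
\zeta_n=\sum_{i=1}^Na_i\beta^{k_{i,n}}+O(1),
$$

*where $N\ge1$, $a_i\in\mathcal V(\beta)$, the integers $k_{i,n}$ tend to $+\infty$, and $|k_{i,n}-k_{i',n}|\to\infty$ for $i\ne i'$.*

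**Proof.** Let $P(X)=\sum_{i=0}^gp_iX^i=(X-\beta)\sum_{i<g}q_iX^i$ be the minimal polynomial of $\beta$. For $\zeta=\zeta_n$ and $k\ge0$, write $\zeta\beta^{-k}=n_k+\delta_k$ with $n_k\in\mathbb Z$ and $|\delta_k|\le\frac12$. Since $|\cos\pi\delta_k|\le e^{-\delta_k^2}$, we have $\sum\delta_k^2\le\log(1/\varepsilon)$. The integers

$$
b_k=\sum_ip_in_{k+g-i}=-\sum_ip_i\delta_{k+g-i}
$$

therefore satisfy $\sum|b_k|\le\sum b_k^2\le C$.

Put $A_k=\sum_iq_in_{k+g-1-i}$. Then $b_k=A_k-\beta A_{k+1}$, and $A_k=0$ for large $k$. Hence

$$
\sum_{k\ge0}b_k\beta^k=A_0=\zeta\,\beta^{1-g}P'(\beta)+O(1).
$$

So, up to a bounded error, $\zeta_n$ is a sum of boundedly many terms $\pm\beta^k/P'(\beta)$ with $k\ge0$.

Pass to a subsequence on which the number of terms and their signs are fixed, and on which each exponent and each difference of exponents is constant or tends to infinity in modulus. Collect the terms with constant differences. Discard the groups that vanish or stay bounded. This gives the stated expansion with nonzero $a_i\in\mathbb Z[\beta]/P'(\beta)$, and $N\ge1$ because $|\zeta_n|\to\infty$.

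Elements of $\mathbb Z[\beta]/P'(\beta)$ have integer trace, by Euler's formula. Since $\beta$ is Pisot, $\operatorname{dist}(a_i\beta^k,\mathbb Z)\to0$ as $k\to+\infty$. Thus, for fixed $i$ and $k\in\mathbb Z$,

$$
\zeta_n\beta^{k-k_{i,n}}\to a_i\beta^k\pmod{\mathbb Z}.
$$

It follows that $\prod_{|k|\le L}|\cos(\pi a_i\beta^k)|\ge\varepsilon$ for every $L$. Hence $a_i\in\mathcal V(\beta)$. $\square$

The second lemma is a standard consequence of the subspace theorem; compare Evertse [5]. Let $\mathbb K$ be a number field, with absolute values $|\cdot|_v$ normalized so that the product formula holds. Let $\mathcal S$ be a finite set of places containing the archimedean ones, and put $\mathrm{Ht}(u)=\prod_v\max_i|u_i|_v$. We quote the following from [2, Sections 7.2 and 7.4].

- *Subspace theorem.* Let $\varepsilon>0$. For $v\in\mathcal S$, let $L_{v,1},\dots,L_{v,k}$ be independent linear forms on $\mathbb K^k$. The nonzero vectors $u$ of $\mathcal S$-integers with $\prod_{v\in\mathcal S}\prod_i|L_{v,i}(u)|_v<\mathrm{Ht}(u)^{-\varepsilon}$ lie in finitely many proper subspaces.
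- *Unit equation.* For nonzero $d_i\in\mathbb K$, the equation $\sum d_iu_i=0$ has, up to a common factor, only finitely many solutions in $\mathcal S$-units with no vanishing proper subsum.

**Lemma 5.4.** *For $1\le i\le k$, let $\gamma_i>1$ and $c_i\ne0$ be real algebraic numbers, and let $u_{i,n}\to\infty$ be integer powers of $\gamma_i$. Suppose that $n\mapsto u_{i,n}/u_{i',n}$ is injective whenever $i\ne i'$. Then $\sum_ic_iu_{i,n}$ is unbounded.*

**Proof.** The case $k=1$ is clear. Let $k\ge2$ and suppose that the sum is bounded. Let $\mathbb K\subset\mathbb R$ be generated by the data, and let $v_0$ be the place given by this embedding. Choose $\mathcal S$ so that all $\gamma_i$ are $\mathcal S$-units. After passing to a subsequence and relabelling, $u_{1,n}$ is the largest coordinate of $u_n$. All exponents are then $O(\log u_{1,n})$, so $\mathrm{Ht}(u_n)\le u_{1,n}^C$.

Take the coordinate forms at every place, except that $L_{v_0,1}(u)=\sum c_iu_i$. By the product formula,

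$$
\prod_{v\in\mathcal S}\prod_i|L_{v,i}(u_n)|_v=\frac{|\sum_ic_iu_{i,n}|_{v_0}}{|u_{1,n}|_{v_0}}<\mathrm{Ht}(u_n)^{-\varepsilon}
$$

for some $\varepsilon>0$ and all large $n$. So infinitely many $u_n$ satisfy one nontrivial linear relation over $\mathbb K$.

Among the relations satisfied by infinitely many $u_n$, choose one with the fewest terms. It has at least two terms, and its proper subsums vanish only finitely often. The theorem on unit equations now makes some ratio $u_{i,n}/u_{i',n}$ repeat a value, a contradiction. $\square$

**Proof of Theorem 5.2.** By Lemma 2.4(ii) and Christ's theorem, $\mu$ is tame. In view of Theorem 4.3, we must determine when $G=H(t,y,\cdot,p)$ satisfies (R).

*Step 1. The spaces $W(\chi)$.* Let $(\xi_n)$ have limit character $\chi$. By (4.2), $\chi\mu_j=0$ for $j\in J_0$. At every atom of $\sigma$ we have $|\chi|=1$. Say that the sequence *activates* every $j\in J_1$, and also every $j\in J_2$ with $\chi\nu_j\neq0$. The last condition means that $\lim\hat\nu_j(\xi_n+\eta)\ne0$ for some $\eta$.

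A vector $e$ is orthogonal to $W(\chi)$ exactly when

$$
\sum_{j\in J_1}e^j\mu_j+\sum_{j\in J_2}e^j\,1_{\{\chi\ne0\}}\mu_j=0 .
$$

The atomic rows are independent, and the $\nu_j$ are nonatomic and mutually singular. So this equality says that $e^j=0$ for all activated $j$. Hence $W(\chi)$ is spanned by the coordinate vectors of the activated indices.

Call $(j_1,\dots,j_r)$ *resonant* if there is a balanced tuple whose $i$-th member activates $j_i$. By Lemma 4.5, (R) says that $\partial_{z_{j_1}}\cdots\partial_{z_{j_r}}G=0$ for all resonant tuples.

*Step 2. Necessity of (5.1).* Every $j\in J_1\cup J_2$ is activated by some sequence. For $j\in J_2$, take a subsequence of $\pi\beta_j^n/\ell_j$. The negative sequence activates $j$ and all of $J_1$. So $(j,j)$ is resonant, and so is $(j,j')$ for every $j'\in J_1$.

Let $I$ be tied, with common power $\gamma$ and coefficients $a_j$. The sequences $\xi_{j,n}=\pi a_j\gamma^n/\ell_j$ have sum zero, and

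$$
|\hat\nu_j(\xi_{j,n})|\ge\prod_{k\in\mathbb Z}|\cos(\pi a_j\beta_j^k)|>0 .
$$

So the elements of $I$ form a resonant tuple.

Thus (R) makes $G$ affine in each $z_j$, $j\in J_1\cup J_2$, and removes every monomial not listed in (5.1).

*Step 3. Sufficiency of (5.1).* A derivative of order at least two in the variables indexed by $J_1\cup J_2$ annihilates (5.1) unless its indices are distinct and lie in a free set. It therefore suffices to show that a resonant tuple of distinct indices, forming a set $I\subset J_2$, contains a tied subset.

Add constants to the corresponding balanced tuple so that $|\hat\nu_j(\xi_{j,n})|\ge\varepsilon$ for $j\in I$ and large $n$. Lemma 5.3 gives, along a subsequence,

$$
\sum_{j\in I}\sum_i\frac{a_{j,i}}{\ell_j}\,\beta_j^{k_{j,i,n}}=O(1),\qquad a_{j,i}\in\mathcal V(\beta_j).
$$

Pass to a subsequence on which the ratio of any two of these powers is constant or injective in $n$. Group together the terms with constant ratios. For a fixed $j$ the exponents drift apart, so each group contains at most one term for each $j$.

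After multiplication by one of the $\ell_j$, all coefficients are algebraic. If some groups had nonzero sums, Lemma 5.4 applied to those groups would contradict boundedness. Hence every group has sum zero.

Take one group, with index set $I'\subset I$, and write its sum as

$$
\sum_{j\in I'}a_j\beta_j^{k_{j,n}}/\ell_j=0 .
$$

Here $a_j\beta_j^{k_{j,n}}\in\mathcal V(\beta_j)$. Since the ratios are constant, $\beta_j^{k_{j,n'}-k_{j,n}}$ does not depend on $j\in I'$. For fixed $n$ and large $n'$, it is a common power with positive exponents. So $I'$ is tied.

This proves the equivalence in (i). By Steps 1 and 2, $\Pi z=(z',0)$, so the statement about $p$ follows from Theorem 4.7(i).

*Step 4. Proof of (ii).* For a Pisot number $\beta$ and $k\ge1$, no other conjugate of $\beta$ has $k$-th power $\beta^k$. Hence $\mathbb Q(\beta^k)=\mathbb Q(\beta)$, and bases with a common power generate the same field. A tied set gives a linear dependence over that field.

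Conversely, let $\beta$ have odd norm $D$, and let $0\ne a\in\mathbb Z[\beta]$. The distance from $a\beta^k$ to $\mathbb Z$ decays exponentially in $|k|$. Also $D^{|k|}a\beta^k$ is an algebraic integer, so $a\beta^k\notin\frac12+\mathbb Z$. Thus $a\in\mathcal V(\beta)$. Clearing denominators in a linear dependence within one class now shows that its support is tied. $\square$

**Remark 5.5.** In (ii)–(v) below, $d=1$, the Cantor measures have disjoint supports in $[-\tau,0)$, and the system is $\dot X=G(\langle\mu,X_s\rangle)+u$ with $|u|\le1$ and $q=0$.

(i) Suppose that $J_2=\emptyset$, and let $z''$ denote the discrete delays. Weak stability is then equivalent to

$$
H=H_0(t,y,z',p)+(p,b(t,y,z')z'')+(c(t,y,z'),z'').
$$

Compared with (1.4), the kernels need only be integrable, and the coefficient of the discrete delay may depend on the state and on the distributed delays. Apart from the running-cost term $c$, no further enlargement is possible.

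(ii) For bases $3$ and $5$ and an algebraic ratio of scales, $G=z_1z_2$ gives a weakly stable problem, while $G=z_1^2$ and $G=z_2^2$ do not.

(iii) For base $3$ and algebraic scales, $G=z_1\cdots z_r$ gives a weakly stable problem exactly when $1/\ell_1,\dots,1/\ell_r$ are linearly independent over $\mathbb Q$. This proves the claims about (1.6). If these numbers form a minimal dependent family, then $G$ satisfies all the conditions (4.1) of order less than $r$ and fails one of order $r$. So no order can be omitted from (R).

(iv) The assumption on the norm cannot be dropped from Theorem 5.2(ii). The set $\mathcal V(4)$ consists of the nonzero dyadic rationals of even $2$-adic valuation. Two measures of base $4$ with $\ell_1=2\ell_2$ therefore form a free set, although their scales are rationally dependent.

(v) Algebraicity cannot be dropped from Theorem 5.2(i). We use an argument of Nazarov, Peres and Shmerkin [14, Section 4]. Take bases $3$ and $5$. The numbers $3^n/5^k$ with $n,k\ge N$ are dense in $(0,\infty)$ for every $N$. Hence, for a dense $G_\delta$ set of ratios $\rho=\ell_1/\ell_2$, the inequality $|3^n-\rho\,5^k|<1$ has solutions with $n,k\to\infty$. Along these solutions, $(\pi3^n/\ell_1,-\pi5^k/\ell_2)$ is balanced. Step 1 of the last proof does not use algebraicity, so $(1,2)$ is resonant. For these ratios, the problem with $G=z_1z_2$ is not weakly stable.
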